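# Safe Linear Bandits: What Is Knowledge of the Safety Gap Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear bandits in which one unknown parameter determines both the reward and an unobserved constraint that every action must satisfy. The safety gap $\Delta$ is the slack of this constraint at the optimal action. Recent work shows that, for a fixed positive gap, $\widetilde O(\sqrt T)$ regret does not require knowing $\Delta$. For small gaps, however, the best existing guarantee is $\widetilde O(T^{2/3})$ whether or not $\Delta$ is known. We ask what a learner can gain from knowing it. We determine the minimax regret with a known gap, up to logarithmic factors, for every horizon, gap, fixed dimension $d\ge2$ and degree of uniform convexity of the decision set. In the worst case over positive gaps, the regret is $\widetilde\Theta(\sqrt T)$ on strongly convex sets, $\widetilde\Theta(T^{4/7})$ on general convex sets in the plane, and $\widetilde\Theta(T^{2/3})$ on general convex sets in higher dimension. The upper bounds for these three rates only require knowing that the gap is positive. Without that knowledge, regret $\Omega(T^{2/3})$ is unavoidable at a positive-gap instance on the Euclidean ball.

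## 1 Introduction

In a stochastic linear bandit, a learner repeatedly picks an action $x_t$ from a set $\mathcal D\subset\mathbb R^d$ and receives a noisy reward with mean $\theta^\top x_t$. Amani et al. [2] added a safety requirement: with high probability, $\theta^\top Bx_t\le c_{\rm safe}$ must hold in all $T$ rounds. The learner knows $B$ and $c_{\rm safe}$, does not know $\theta$, and never observes the constraint value.

Results for this model are stated in terms of the *safety gap* $\Delta=c_{\rm safe}-\theta^\top Bx^*$, where $x^*$ is the best safe action. Safe-LUCB [2] has regret $\widetilde O(T^{2/3})$ in general, and $\widetilde O(\sqrt T+\Delta^{-2})$ when $\Delta>0$ is known. Liu et al. [8] obtained $\widetilde O(\sqrt T+\Delta^{-3})$ without knowing $\Delta$, and proved an $\Omega(T^{2/3})$ lower bound for zero-gap instances in the plane. Knowledge of the gap may thus appear to be a mere tuning convenience. Indeed, Safe-LUCB uses it only to set the length of its exploration phase.

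But a positive gap also says something about $\theta$: *the best action in all of $\mathcal D$ is safe*. Such knowledge is natural when a system is designed so that its ideal operating point respects its limits, although mistuned settings may not. Can a learner use it to certify actions, and how much regret does that save?

We answer this question with matching bounds (Theorems 4.1 and 5.3). The answer depends on the dimension and on the exponent $p\in[2,\infty]$ of uniform convexity of $\mathcal D$. Here $p=2$ means strongly convex, and $p=\infty$ means no assumption beyond convexity. Table 1 gives the worst case over gaps, and Equation (1) gives the full dependence on $\Delta$.

**Table 1:** Exponent of $T$ in the minimax regret, in the worst case over positive gaps.

| Decision sets | Gap known, $d=2$ | Gap known, $d\ge3$ | Nothing known about the gap |
|---|---|---|---|
| $p=2$ | $1/2$ | $1/2$ | $2/3$ |
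| $2\le p\le3$ | $\frac{2p-2}{3p-2}$ | $\frac{2p-2}{3p-2}$ | $2/3$ |
| $3\le p\le7/2$ | $4/7$ | $4/7$ | $2/3$ |
| $7/2\le p<\infty$ | $4/7$ | $\frac{2p-1}{3p}$ | $2/3$ |
| $p=\infty$ | $4/7$ | $2/3$ | $2/3$ |

The best previous upper bound was $2/3$ in every cell. The last column combines that bound [2] with Proposition 4.2.

Our upper bound rests on a comparison. Among the actions that could be optimal, take the one that looks safest. Its constraint value cannot be much larger than that of $x^*$, which is safe. The error in this comparison is the *product* of the parameter error and the distance between the two actions. It can be far smaller than the confidence width of either constraint value. Our lower bound identifies two remaining costs. The learner must locate $x^*$ although the informative actions may be unsafe, and it must keep a margin when two possible optima are each unsafe under the other's parameter. The second cost matters only when $d\ge3$.

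Section 2 reviews related work and Section 3 fixes the model. Sections 4 and 5 present the lower bounds and the algorithm. Section 6 explains the hard instances, and Section 7 concludes. The appendices contain the full proofs.

## 2 Related work

The closest works are Amani et al. [2] and Liu et al. [8]. Their algorithms play an action only if it is safe for every parameter in a confidence ellipsoid or in the prior norm ball. Our algorithm also plays actions that fail this test. In the lower bound of [8], the unconstrained maximizer is unsafe under both parameters, so that bound does not apply to a learner who knows that the gap is positive. We borrow their method of computing information on a stopped history, which Saligrama [12] also develops for safe control. When constraint values are observed with noise, $\widetilde O(\sqrt T)$ regret is possible at every gap [4, 9, 10].

Several of our ingredients are standard. Forced exploration and shrinking toward the origin come from [2], and the confidence sets from [1]. Sampling the most uncertain potential maximizer is familiar from SafeOpt [13]. Rusmevichientong and Tsitsiklis [11] used the fact that greedy play on a strongly convex set has loss quadratic in the estimation error. Kerdreux et al. [6] studied unconstrained bandits on uniformly convex sets. For multi-armed bandits, Bubeck et al. [3] showed that prior knowledge of the optimal mean and the reward gap changes the attainable regret.

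## 3 Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_M=\sqrt{x^\top Mx}$, and $a_+=\max\{a,0\}$. The unit ball is $\mathbb B$ and the standard basis is $e_1,\dots,e_d$, with $d\ge2$. For $\nu\in\mathbb R^d$, let
$$F(\nu)=\arg\max_{x\in\mathcal D}\nu^\top x,\qquad g_\nu(x)=\max_{x'\in\mathcal D}\nu^\top x'-\nu^\top x.$$

In round $t$ the learner plays $x_t\in\mathcal D$ and sees $y_t=\theta^\top x_t+\eta_t$. Dividing $B$ and the gap by $c_{\rm safe}$, we take $c_{\rm safe}=1$. Thus $x$ is *safe* under $\theta$ if $\theta^\top Bx\le1$. A policy is *$\delta$-safe* under $\theta$ if all $T$ of its actions are safe with probability at least $1-\delta$. Its regret is $R_T=\sum_{t\le T}\theta^\top(x^*-x_t)$, where $x^*$ is an optimal safe action.

**Assumption 3.1 (Noise).** Given the past and $x_t$, the noise $\eta_t$ is centered and $1$-sub-Gaussian.

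**Assumption 3.2 (Boundedness).** The set $\mathcal D$ is compact and convex, $r\mathbb B\subseteq\mathcal D\subseteq L\mathbb B$, $\|\theta\|\le S$ and $\|B\|\le b$, for known positive constants $r,L,S,b$.

**Assumption 3.3 (Curvature).** If $p<\infty$, there is a known $\kappa>0$ such that
$$g_\nu(x')\ge\kappa\|\nu\|\,\|x-x'\|^p\qquad\text{for all }\nu\in\mathbb R^d,\ x\in F(\nu),\ x'\in\mathcal D.$$
If $p=\infty$, nothing is assumed.

This is the scaling inequality satisfied by $p$-uniformly convex sets [5], such as $\ell_p$ balls with $p\ge2$. Unless we say otherwise, $\widetilde O$ hides powers of $\log(2T/\delta)$ and constants depending on $d,p,\kappa,r,L,S,b$. It never hides dependence on $\Delta$.

**Knowledge of the gap.** For $\Delta\in[0,1/2]$, define
$$\Theta_\Delta=\{\theta:\ \|\theta\|\le S,\ \ \theta^\top Bx^*\le1-\Delta\text{ for some }x^*\in F(\theta)\}.$$
An optimal safe action with positive slack maximizes the reward over $\mathcal D$ locally, and hence globally. So for $\Delta>0$, knowing that the gap is at least $\Delta$ means knowing that $\theta\in\Theta_\Delta$. A learner who knows only that the gap is positive knows that $\theta\in\Theta_0$. On $\Theta_0$ we have $R_T=\sum_t g_\theta(x_t)$, a sum of nonnegative terms.

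We will show that the minimax regret has order
$$N=\max\{\sqrt T,\ N_{\rm id},\ N_{\rm cert}\},\tag{1}$$
where the costs of identification and certification are
$$N_{\rm id}=\min\Big\{T^{4/7},\ T^{\frac{2p-2}{3p-2}},\ \Big(\frac T{\Delta^2}\Big)^{1/3}\Big\},\qquad
N_{\rm cert}=\begin{cases}0,&d=2,\\[2pt] \min\big\{T^{\frac{2p-1}{3p}},\ \Delta^{-\frac{2p-1}{p+1}}\big\},&d\ge3.\end{cases}$$
Exponents at $p=\infty$ are read as limits, and $1/0=\infty$. For $\Delta\le T^{-1/2}$, Equation (1) gives the exponents in Table 1.

## 4 Lower Bounds

Our main lower bound holds even when the learner is told the exact gap.

**Theorem 4.1 (Lower bound with a known gap).** *For each $p\in[2,\infty]$ there are $c_0,\kappa>0$ with the following property. For all $d\ge2$, $T\ge1$ and $\Delta\in[0,1/2]$, there exist $\mathcal D$, $B$ and parameters $\theta_0,\theta_1$ such that:*

1. *Assumptions 3.2 and 3.3 hold with $r=1/4$, $L=3$, $S=2$, $b=9$ and $\kappa$.*
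2. *Each $\theta_i$ has a unique maximizer over $\mathcal D$, and its slack is exactly $\Delta$.*
3. *With standard Gaussian noise, every policy that is $1/4$-safe under both parameters satisfies $\max_i\mathbb P_{\theta_i}(R_T\ge c_0N)\ge1/8$, and hence $\max_i\mathbb E_{\theta_i}R_T\ge c_0N/8$.*

A learner with no information about the gap must also be safe for parameters outside $\Theta_0$. The next result, a variant of the argument of [8], shows that this is costly even when the true gap is positive and $\mathcal D$ is a ball.

**Proposition 4.2 (No knowledge of the gap).** *Let $\mathcal D=\mathbb B$, $\Delta\in(0,1/2]$ and $B=(1-\Delta)e_1e_1^\top+e_2e_1^\top$. The parameter $e_1$ has gap $\Delta$. With standard Gaussian noise, every policy that is $1/4$-safe under all $\|\theta\|\le2$ satisfies*
$$\mathbb P_{e_1}\Big(R_T\ge\tfrac1{96}\min\{T^{2/3},\Delta^{-2}\}\Big)\ge\tfrac18.$$

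**Remark 4.3 (Comparison with Safe-LUCB).** If $d\ge3$ and $p=\infty$, then $N$ has order $\sqrt T+\min\{T^{2/3},\Delta^{-2}\}$, so the known-gap guarantee of [2] is optimal. In every other case, $N$ is polynomially smaller than that guarantee whenever $\Delta=T^{-a}$ with $a>1/4$. For example, on general planar sets $N$ has order $\sqrt T+\min\{T^{4/7},(T/\Delta^2)^{1/3}\}$.

## 5 Algorithm for a Known Gap

We now give a policy with regret $\widetilde O(N)$ on all of $\Theta_\Delta$. It needs only a lower bound $\Delta$ on the gap, and $\Delta=0$ is allowed.

**Confidence set for $\theta$.** Let $M_t=I+\sum_{j\le t}x_jx_j^\top$ and $\hat\theta_t=M_t^{-1}\sum_{j\le t}x_jy_j$. Put $\beta=S+\sqrt{d\log((1+TL^2)/\delta)}$.

**Lemma 5.1 ([1, Theorem 2 and Lemma 11]).** *Under Assumptions 3.1 and 3.2, the event $\mathcal E$ that $\|\hat\theta_t-\theta\|_{M_t}\le\beta$ for all $t\le T$ has probability at least $1-\delta$. Moreover, every action sequence satisfies*
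$$\sum_{t\le T}\min\{1,\|x_t\|^2_{M_{t-1}^{-1}}\}\le2d\log(1+TL^2/d).$$

After round $t$, define the confidence set, its width, and the set of *candidates*:
$$\begin{aligned}
\mathcal C&=\{\nu:\ \|\nu\|\le S,\ \|\nu-\hat\theta_j\|_{M_j}\le\beta\text{ for all }j\le t\},\\
W(x)&=\max_{\nu,\nu'\in\mathcal C}(\nu-\nu')^\top x,\\
\mathcal X&=\{x:\ x\in F(\nu)\text{ and }\nu^\top Bx\le1-\Delta\text{ for some }\nu\in\mathcal C\}.
\end{aligned}$$
The two sets are compact, $W$ is a seminorm, and all three are nonincreasing in $t$. If $\theta\in\mathcal C\cap\Theta_\Delta$, then $x^*\in\mathcal X$. We write $v$ for a candidate of largest width $W$.

**Safety certification by comparison.** Pick any $\bar\nu\in\mathcal C$. The *anchor* is the candidate that looks safest,
$$z\in\arg\min_{x\in\mathcal X}\bar\nu^\top Bx.$$
Its *rivals* are the candidates that might nevertheless be at least as safe:
$$\mathcal Y=\{x\in\mathcal X:\ \bar\nu^\top B(x-z)\le W(B(x-z))\}.$$
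Note that $z\in\mathcal Y$. Let $z'$ maximize $W(B(x-z))$ over $x\in\mathcal Y$, and let $m$ be the maximum.

**Lemma 5.2 (Comparison certificate).** *If $\theta\in\mathcal C\cap\Theta_\Delta$, then $\theta^\top Bz\le1-\Delta+m$ and $\theta^\top Bz'\le1-\Delta+3m$.*

*Proof.* We have
$$\theta^\top B(x^*-z)\ge\bar\nu^\top B(x^*-z)-W(B(x^*-z)).$$
If $x^*\notin\mathcal Y$, the right side is positive. If $x^*\in\mathcal Y$, it is at least $-m$, by the choices of $z$ and $z'$. Since $\theta^\top Bx^*\le1-\Delta$, the first claim follows. The second follows from $\theta^\top B(z'-z)\le\bar\nu^\top B(z'-z)+m\le2m$. ∎

So the rival responsible for the margin $m$ can itself be played with margin $3m$. This lets the learner gather the observations that reduce $m$ at a cost comparable to $m$.

> **Algorithm 1: COMPARE-SLB**
>
> **Input:** $T,\Delta,\delta$. Take $N$ from (1), and set
> $$\varepsilon=\frac1{12bL\sqrt N},\qquad\lambda=\min\{1,\Delta\sqrt N\},\qquad r_0=\min\Big\{r,\frac1{bS}\Big\}.$$
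>
> 1. *Stage 1.* Play each of $r_0e_1,\dots,r_0e_d$ exactly $\lceil4\beta^2/(r_0\varepsilon)^2\rceil$ times.
> 2. If $\|\nu\|\le1/(bL)$ for all $\nu\in\mathcal C$, play the current $v$ in each remaining round. Otherwise continue.
> 3. *Stage 2.* In each of the next $\lceil N^{3/2}\rceil$ rounds, compute $v$ and play $v/(1+bL\varepsilon)$.
> 4. *Stage 3.* Repeat the following block. Compute $z,z',m,v$ and $q=(1-\lambda)z+\lambda v$. Play $z$, $z'$ and $q$, each divided by $1+(3m-\Delta/2)_+$.
>
> Stop after round $T$. If $\mathcal X$ ever becomes empty, play $0$ from then on.

Stage 1 estimates $\theta$ to accuracy $\varepsilon$. Stage 2 compares the rewards of the candidates, using an ordinary margin of order $\varepsilon$. Stage 3 uses the smaller margin from Lemma 5.2, and its probe $q$ spends part of the known slack on further exploration.

**Theorem 5.3 (Upper bound of COMPARE-SLB).** *Suppose Assumptions 3.1–3.3 hold, $\Delta\in[0,1/2]$ and $\theta\in\Theta_\Delta$. With probability at least $1-\delta$, every action of Algorithm 1 is safe and $R_T=\widetilde O(N)$.*

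Replacing $\delta$ by $\min\{\delta,1/T\}$ gives the same bound in expectation. Theorems 4.1 and 5.3 therefore identify the minimax regret as $\widetilde\Theta(N)$. Since $N$ is the same for all $\Delta\in[0,T^{-1/2}]$, knowing only that the gap is positive is as good as knowing its value, in the worst case over gaps.

**Remark 5.4 (Incorrect knowledge).** If $\theta\notin\Theta_\Delta$, the algorithm may violate the constraint, but only slightly. On $\mathcal E$, Equation (5) in Appendix B still holds, so every action satisfies $\theta^\top Bx_t\le1+T^{-1/4}/12$. By Proposition 4.2, the improved rates are incompatible with exact safety for all parameters.

**Computational implementation.** Algorithm 1 assumes exact optimization over the nonconvex set $\mathcal X$. On strongly convex sets, the comparison can instead be made by a single convex program over a cap of $\mathcal D$. This also gives the right dependence on $d$.

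**Proposition 5.5.** *Under Assumptions 3.1–3.3 with $p=2$, there is a policy that, for every $\theta\in\Theta_0$, is safe and has regret $\widetilde O(d\sqrt T)$ with probability at least $1-\delta$. The hidden constant depends only on $\kappa,r,L,S,b$.*

For $T\ge d^2$, this matches the $\Omega(d\sqrt T)$ lower bound for unconstrained bandits on the ball [7, Theorem 24.2].

## 6 Proof Sketch of Theorem 4.1

Both constructions use a body whose boundary contains a nearly flat arc of length $h$. One end of the arc is optimal under $\theta_0$, and the other under $\theta_1$. We describe the case $\Delta=0$ and ignore constants.

**Identification.** Let the parameters differ by $\epsilon$ in the direction of the arc. Every action then loses $\epsilon h$ per round under one of them. Tilt the constraint so that, under $\theta_0$, the far end is unsafe by $\epsilon$. A bounded matrix $B$ can still make that end safe under $\theta_1$. Probing near the far end now costs $\epsilon$ per round, and $(\epsilon h)^{-2}$ rounds are needed to tell the parameters apart. Probing away from the arc costs $\epsilon^{-2}$ in total. The learner therefore pays
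$$\min\{T\epsilon h,\ \epsilon^{-1}h^{-2},\ \epsilon^{-2}\}.$$
This equals $T^{4/7}$ at $\epsilon=T^{-2/7}$ and $h=T^{-1/7}$. Curvature requires $\epsilon\ge h^{p-1}$, which permits this choice exactly when $p\ge3$.

**Certification.** When $d\ge3$, the parameters can also differ by $\epsilon$ in a direction orthogonal to the whole arc. Rewards on the arc reveal nothing about this component, but $B$ can turn it into a tilt of the constraint. We arrange that each end is unsafe by $\epsilon h$ under the parameter that favors the other end. With $h=T^{-1/(2p)}$, the rewards along the arc differ by only $h^p=T^{-1/2}$, too little to distinguish the parameters reliably. The learner pays $\min\{T\epsilon h,\epsilon^{-2}\}$, and balancing gives $T^{(2p-1)/(3p)}$.

In the plane, two distinct candidates span the whole space, so there is no such hidden direction. Appendix B uses this fact to remove $N_{\rm cert}$ from the upper bound.

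## 7 Discussion and Conclusion

Knowing that the safety gap is positive lowers the worst-case regret exponent for planar decision sets, and for uniformly convex sets in every dimension. It does not lower the exponent for general convex sets in dimension three or more.

The results have limitations. The lower bounds are worst-case over $(\mathcal D,B)$, and the hard instances depend on $T$ and $\Delta$. A particular body, such as an $\ell_p$ ball with $p>2$, may admit a better rate. We track the dependence on $d$ only for $p=2$, and we do not give an efficient implementation of Algorithm 1. The comparison certificate also uses the fact that there is a single constraint.

## A Proofs of Theorem 4.1 and Proposition 4.2

The noise is standard Gaussian throughout. Write $g_i=g_{\theta_i}$, $\mathbb P_i=\mathbb P_{\theta_i}$ and $u=\theta_1-\theta_0$.

### A.1 Stopping time and testing

**Lemma A.1.** *Let $\mathcal I$ be $\{0\}$ or $\{0,1\}$, with $\theta_i\in\Theta_0$ for $i\in\mathcal I$. Let $n\le T$ be a positive integer and let $H>0$. Suppose every $x\in\mathcal D$ that is safe under both parameters satisfies*
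$$\sum_{i\in\mathcal I}g_i(x)\ge H\max\{1/n,\ (u^\top x)^2\}.$$
*Then every policy that is $1/4$-safe under both parameters has $\mathbb P_i(R_T\ge H/8)\ge1/8$ for some $i\in\mathcal I$.*

*Proof.* Let $\sigma$ be the first $t\le n$ with $\sum_{j\le t}(u^\top x_j)^2\ge1/4$, or $n$ if there is none. Consider the history through the action $x_\sigma$, without its reward. By the chain rule, the KL divergence between its two laws is
$$\tfrac12\,\mathbb E_0\sum_{j<\sigma}(u^\top x_j)^2\le\tfrac18.$$
By Pinsker's inequality, their total variation distance is at most $1/4$.

Let $E_i$ be the event that one of $x_1,\dots,x_\sigma$ is unsafe under $\theta_i$, or that $i\in\mathcal I$ and $\sum_{t\le\sigma}g_i(x_t)\ge H/8$. Both events are determined by the stopped history. If all these actions are safe under both parameters, the hypothesis gives $\sum_{i\in\mathcal I}\sum_{t\le\sigma}g_i(x_t)\ge H/4$. So $E_0\cup E_1$ always occurs, and $\mathbb P_0(E_0)+\mathbb P_1(E_1)\ge3/4$.

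Safety violations account for at most $1/2$ of this sum. Since $g_i\ge0$, we obtain $\sum_{i\in\mathcal I}\mathbb P_i(R_T\ge H/8)\ge1/4$. ∎

### A.2 Instance construction

Write $x=(\xi,s,w)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. For $\tau,h\in(0,1]$, let $\ell(s)$ be the distance from $s$ to $[0,h]$, and define
$$\varphi(s,w)=\frac{\tau s^2}2+\frac{\ell(s)^2}2+\|w\|+\frac{\|w\|^2}2,\qquad
\mathcal D=\{x:\ |\xi|+\varphi(s,w)\le1\}.$$

**Lemma A.2.** *We have $\frac14\mathbb B\subseteq\mathcal D\subseteq3\mathbb B$. If $p<\infty$ and $\tau\ge h^{p-2}$, Assumption 3.3 holds with $\kappa$ depending only on $p$.*

*Proof.* The first inclusion follows from $\varphi\le s^2+\|w\|+\|w\|^2/2$. The second follows because $|\xi|\le1$, $|s|\le1+\sqrt2$ and $\|w\|\le1$ on $\mathcal D$.

Let $\psi(s)=\tau s^2/2+\ell(s)^2/2$. Its derivative is Lipschitz, with $\psi''\ge\tau$ almost everywhere and $\psi''\ge1$ outside $[0,h]$. For $s'=s\pm a$ with $a\ge0$,
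$$\psi(s')-\psi(s)-\psi'(s)(s'-s)=\int_0^a(a-t)\,\psi''(s\pm t)\,dt.$$
If $a\le2h$, this is at least $\tau a^2/2\ge2^{1-p}a^p$. If $a>2h$, it is at least $\int_h^a(a-t)\,dt\ge a^2/8$. The terms in $w$ are $1$-strongly convex, and $\mathcal D$ has diameter at most $6$. Hence, for any subgradient, the first-order remainder of $\varphi$ between two points $\zeta,\zeta'$ of the projection of $\mathcal D$ is at least $c_p\|\zeta-\zeta'\|^p$, where $c_p>0$ depends only on $p$. The subgradients of $\varphi$ on this projection have norm at most $8$.

Now let $x=(\xi,\zeta)\in F(\nu)$ with $\nu\ne0$. Then $|\xi|+\varphi(\zeta)=1$, and $\nu$ is a positive multiple of a subgradient of $|\xi|+\varphi$ at $x$. By homogeneity, assume that $\nu$ is this subgradient. Then $\|\nu\|\le9$, and its first coordinate satisfies $|\nu_1|\le1$ and $\nu_1\xi=|\xi|$. For $x'=(\xi',\zeta')\in\mathcal D$,
$$\nu^\top(x-x')\ge P+Q+c_p\|\zeta-\zeta'\|^p,$$
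where $P=1-|\xi'|-\varphi(\zeta')\in[0,1]$ and $Q=|\xi'|-\nu_1\xi'\in[0,2]$.

If $\xi\xi'<0$, then $Q=2|\xi'|$. So in all cases
$$|\xi-\xi'|\le\big||\xi|-|\xi'|\big|+Q\le P+8\|\zeta-\zeta'\|+Q.$$
As $P$ and $Q$ are bounded, $\|x-x'\|^p$ is at most a constant depending on $p$ times $\nu^\top(x-x')$. ∎

For $\epsilon\in[0,1]$, take
$$\theta_0=e_1,\qquad\theta_1=e_1+u,\qquad u=\tau h\,e_2+\epsilon\,e_3,$$
omitting the last term when $\epsilon=0$. Both parameters have norm at most $2$. Use $\xi\le1-\varphi$ and $\epsilon w_1\le\|w\|$, and complete the square in $s$. This shows that the unique maximizers are $o_0=(1,0,0)$ and $o_1=(1-\tau h^2/2,\,h,\,0)$, and that
$$g_0(x)=1-\xi\ge\varphi(s,w),\qquad g_1(x)\ge\tau(s-h)^2/2.\tag{2}$$

Given vectors $a_0,a_1$ with $a_i^\top o_i=1$, set
$$B=(1-\Delta)\Big[e_1a_0^\top+\frac{u\,(a_1-a_0)^\top}{\|u\|^2}\Big],\qquad\text{so that}\qquad\|B\|\le\|a_0\|+\frac{\|a_1-a_0\|}{\|u\|}.$$
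Since $u\perp e_1$, we have $B^\top\theta_i=(1-\Delta)a_i$. Thus both gaps equal $\Delta$. An action that is safe under $\theta_i$ satisfies
$$a_i^\top x\le\frac1{1-\Delta}\le1+2\Delta.\tag{3}$$

### A.3 The cost of identification

Let $A=\max\{\sqrt T,N_{\rm id}\}$, and choose
$$\epsilon=0,\qquad\tau=T/A^2,\qquad h=A^{3/2}/T.$$
Since $\sqrt T\le A\le T^{4/7}$, we have $h\le\tau\le1$. For finite $p$, the bound $A\le T^{(2p-2)/(3p-2)}$ gives $\tau\ge h^{p-2}$, so Lemma A.2 applies. We also have
$$\tau h=A^{-1/2},\qquad\tau h^2=A/T,\qquad\tau^3h^2=T/A^3.$$

Take $a_0=e_1+\tau e_2$ and $a_1=a_0/(a_0^\top o_1)$. As $a_0^\top o_1\in[1,1+\tau h]$, we get $\|a_1-a_0\|\le\sqrt2\|u\|$ and $\|B\|\le2\sqrt2$.

By (2), every action satisfies
$$g_0+g_1\ge\tau h^2/4=A/(4T).\tag{4}$$
Also $A(u^\top x)^2=s^2$. We claim that $s^2\le64(g_0+g_1)$ whenever $x$ is safe under $\theta_0$.

If $A=\sqrt T$, then $\tau=1$ and (2) gives $g_0\ge s^2/2$. Otherwise $A=N_{\rm id}\le(T/\Delta^2)^{1/3}$, so $\Delta^2\le\tau^3h^2$. There are three cases.

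- If $s\notin[0,2h]$, then $\ell(s)\ge|s|/2$, so $g_0\ge s^2/8$.
- If $s\in[0,2h]$ and $\tau s\ge4\Delta$, then (3) gives $g_0\ge\tau s-2\Delta\ge\tau s/2\ge hs/2\ge s^2/4$.
- If $s\in[0,2h]$ and $\tau s<4\Delta$, then $s^2\le16\Delta^2/\tau^2\le16\tau h^2\le64(g_0+g_1)$ by (4).

This proves the claim. Lemma A.1 therefore applies with $\mathcal I=\{0,1\}$, $n=T$ and $H=A/64$.

### A.4 The cost of certification

Let $d\ge3$ and $\rho=(2p-1)/(3p)\in[1/2,2/3]$, so that $\rho/(1-\rho)=(2p-1)/(p+1)$. Put
$$n=\min\{T,\lfloor(8\Delta)^{-1/(1-\rho)}\rfloor\},\qquad A=n^\rho.$$
If $n<27$, then $N_{\rm cert}$ is bounded by an absolute constant and Section A.3 suffices. Otherwise $A\ge N_{\rm cert}/128$. Choose
$$\epsilon=A^{-1/2},\qquad h=n^{-1/(2p)},\qquad\tau=n^{-1/2+1/p}.$$
For finite $p$ we have $\tau=h^{p-2}$, so Lemma A.2 applies. Comparing exponents and using the definition of $n$ gives
$$\tau h^2=n^{-1/2},\qquad\tau h\le\epsilon,\qquad8\Delta\le\epsilon h=A/n\le1/3.$$

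Let $\chi=1-\tau h^2/2-\epsilon h$. Then $1-\chi\le\frac32\epsilon h\le\frac12$. Take
$$a_0=e_1+\epsilon e_2,\qquad a_1=(e_1-\epsilon e_2)/\chi.$$
These satisfy $a_i^\top o_i=1$ and $\|a_1-a_0\|\le3\sqrt2\,\epsilon h+2\epsilon\le7\|u\|$. Hence $\|B\|\le9$.

If $x$ is safe under both parameters, (3) gives
$$\xi+\epsilon s\le1+2\Delta,\qquad\xi-\epsilon s\le1-\epsilon h+2\Delta.$$
Adding these inequalities yields
$$g_0\ge\epsilon h/2-2\Delta\ge\epsilon h/4=A/(4n).$$
Next use $s^2\le2h^2+2\ell(s)^2$ and $A\tau^2h^2\le1$. Together with (2) and the last display, they give
$$A(u^\top x)^2\le2A\tau^2h^2s^2+2\|w\|^2\le\frac{4A}n+4\ell(s)^2+2\|w\|^2\le24g_0.$$
Lemma A.1 therefore applies with $\mathcal I=\{0\}$ and $H=A/24$.

Taking whichever construction gives the larger bound proves Theorem 4.1. ∎

### A.5 Proof of Proposition 4.2

Let $\epsilon=\max\{2\Delta,T^{-1/3}\}\le1$, $\theta_0=e_1$ and $\theta_1=e_1+\epsilon e_2$. Then $\theta_1^\top Bx=(1-\Delta+\epsilon)\xi$. Safety under $\theta_1$ forces $\xi\le1/(1+\epsilon/2)$, so
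$$g_0=1-\xi\ge\frac\epsilon3\ge\frac1{3\epsilon^2T}.$$
On the unit ball we also have $g_0\ge s^2/2=(u^\top x)^2/(2\epsilon^2)$. Apply Lemma A.1 with $\mathcal I=\{0\}$, $n=T$ and $H=1/(3\epsilon^2)\ge\frac1{12}\min\{T^{2/3},\Delta^{-2}\}$. ∎

## B Proofs of Theorem 5.3 and Proposition 5.5

We work on the event $\mathcal E$, so $\theta\in\mathcal C$ and $x^*\in\mathcal X$ at all times. Write $g=g_\theta$, and write $a\lesssim a'$ for $a=\widetilde O(a')$.

### B.1 Safety

The actions of Stage 1 are safe because $Sbr_0\le1$. After that stage $M_t\succeq(4\beta^2/\varepsilon^2)I$, so $\mathcal C$ has diameter at most $\varepsilon$.

From then on, consider a candidate $x$ and a parameter $\nu\in\mathcal C$ that witnesses $x\in\mathcal X$. Since $\nu^\top Bx\le1-\Delta$,
$$\theta^\top Bx\le1-\Delta+bL\varepsilon.\tag{5}$$
Since $x\in F(\nu)$,
$$g(x)\le(\theta-\nu)^\top(x^*-x)\le\min\{\varepsilon\|x^*-x\|,\ 2W(v)\}.\tag{6}$$

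If the test in Line 2 succeeds, every action in $\mathcal D$ is safe. Stage 2 is safe by (5). In Stage 3, Lemma 5.2 and (5) give
$$\theta^\top Bq\le1-\Delta+m+\lambda bL\varepsilon\le1+m-\Delta/2.$$
So $z$, $z'$ and $q$ all have constraint value at most $1+3m-\Delta/2$, and they are safe after division. All played actions lie in $\mathcal D$, which is convex and contains $0$.

### B.2 Widths and the first two stages

Since $m\le b\varepsilon\|z'-z\|\le2bL\varepsilon$, every divisor used by the algorithm lies in $[1,3/2]$. After Stage 1, the action of round $t$ is computed from the data through some round $t'\in[t-3,t-1]$, and $M_{t-1}\preceq(1+2L^2)M_{t'}$. Its width at that time, before division, is therefore at most $3\beta\sqrt{1+2L^2}\,\|x_t\|_{M_{t-1}^{-1}}$. As $\|x_t\|_{M_{t-1}^{-1}}\le L$, Lemma 5.1 gives
$$\sum_t\big(\text{width of the undivided action of round }t\text{ when selected}\big)^2\lesssim1.\tag{7}$$
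Division has a small effect on regret. For $x\in\mathcal D$ and $\mu\ge0$,
$$g\big(x/(1+\mu)\big)\le g(x)+SL\mu.\tag{8}$$

Stage 1 has $\widetilde O(N)$ rounds, and so has regret $\lesssim N$. If the test in Line 2 succeeds, then (6), (7) and the Cauchy–Schwarz inequality bound the remaining regret by $\widetilde O(\sqrt T)$, and the proof is complete.

Otherwise some point of $\mathcal C$ has norm above $1/(bL)$ at the time of the test. From then on,
$$\|\nu\|\ge\frac1{bL}-\varepsilon\ge\frac1{2bL}\qquad\text{for all }\nu\in\mathcal C.\tag{9}$$

By (6) and (8), each round of Stage 2 costs $O(\varepsilon)$, so the stage costs $O(N)$. If the horizon ends within the first two stages, we are done. Otherwise, since $W(v)$ is nonincreasing in time, (7) implies
$$W(v)\lesssim N^{-3/4}\qquad\text{throughout Stage 3}.\tag{10}$$

Index the complete blocks of Stage 3 by $k$. An incomplete last block costs $O(1)$. Put
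$$\gamma_k=\max_{x\in\mathcal X_k}g(x),\qquad\omega_k=W_k(z_k)+W_k(z_k')+W_k(q_k).$$
By (7), $\sum_k\omega_k^2\lesssim1$, and hence $\sum_k\omega_k\lesssim\sqrt T$. Since $g$ is affine, (8) bounds the regret of these blocks by
$$3\sum_k\gamma_k+3SL\sum_k(3m_k-\Delta/2)_+.\tag{11}$$
We show that each sum is $\lesssim N$.

### B.3 The identification term

Since $N\ge N_{\rm id}$, at least one of the following cases holds.

**Case 1: $N\ge T^{4/7}$.** By (6) and (10), $\sum_k\gamma_k\lesssim TN^{-3/4}\le N$.

**Case 2: $p<\infty$ and $N\ge T^{(2p-2)/(3p-2)}$.** For a candidate $x$, Assumption 3.3 and (6) give
$$\kappa\|\theta\|\,\|x^*-x\|^p\le g(x)\le\varepsilon\|x^*-x\|.$$
By (9), $g(x)\lesssim\varepsilon^{p/(p-1)}$. Thus $\sum_k\gamma_k\lesssim TN^{-p/(2p-2)}\le N$.

**Case 3: $\Delta>0$ and $N\ge(T/\Delta^2)^{1/3}$.** From $\lambda v_k=q_k-(1-\lambda)z_k$ we get $\lambda W_k(v_k)\le\omega_k$. By (6),
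$$\sum_k\gamma_k\lesssim\frac{\sqrt T}\lambda\le\sqrt T+\frac{\sqrt T}{\Delta\sqrt N}\le2N.$$

### B.4 The certification term

Let $h_k=\|z_k'-z_k\|$, so that $m_k\le b\varepsilon h_k$.

**Case 1: $d\ge3$ and $p<\infty$.** Choose $\nu,\nu'\in\mathcal C_k$ with $z_k\in F(\nu)$ and $z_k'\in F(\nu')$. Then
$$\kappa\|\nu\|h_k^p\le\nu^\top(z_k-z_k')\le(\nu-\nu')^\top(z_k-z_k')\le\omega_k.$$
By (9), $\sum_kh_k^{2p}\lesssim1$, and therefore $\sum_km_k^{2p}\lesssim N^{-p}$.

If $N\ge T^{(2p-1)/(3p)}$, Hölder's inequality gives
$$\sum_km_k\lesssim T^{1-1/(2p)}N^{-1/2}\le N.$$
Otherwise $N\ge N_{\rm cert}$ forces $\Delta>0$ and $N\ge\Delta^{-(2p-1)/(p+1)}$. Since $(3m-\Delta/2)_+\le3m(6m/\Delta)^{2p-1}$,
$$\sum_k(3m_k-\Delta/2)_+\lesssim N^{-p}\Delta^{1-2p}\le N.$$

**Case 2: $d\ge3$ and $p=\infty$.** We always have $3m_k\le6bL\varepsilon=1/(2\sqrt N)$. If $N\ge T^{2/3}$, the sum is at most $T/\sqrt N\le N$. Otherwise $N\ge\Delta^{-2}$, and every term is zero.

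**Case 3: $d=2$.** We may assume $\sqrt N\ge L/r$. Otherwise $T\le N^2$ is bounded by a constant, and so is the regret. By (6) and (9), every candidate then has $g(x)\le2L\varepsilon\le r\|\theta\|/2$. Since $\theta^\top x^*\ge r\|\theta\|$, every candidate satisfies
$$\theta^\top x\ge r\|\theta\|/2.\tag{12}$$

Fix a block and drop the index $k$. If $z'=z$, then $m=0$. Otherwise let $o$ be the point nearest the origin on the line through $z$ and $z'$. We claim that $\|o\|\ge r/2$.

Suppose not. Then $o$ is an interior point of $\mathcal D$. By (9), $z$ and $z'$ maximize nonzero linear functions, so they are boundary points. A line through an interior point of a convex body meets the boundary exactly once on each side of that point. Hence $o$ lies between $z$ and $z'$, and so it satisfies (12). This gives $\|o\|\ge r/2$, a contradiction.

It follows that $|\det(z,z'-z)|=\|o\|h\ge rh/2$. Write $B(z'-z)=\alpha z+\alpha'(z'-z)$. Cramer's rule gives
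$$|\alpha|\le\frac{bh^2}{rh/2}\le\frac{4bL}r,\qquad|\alpha'|\le\frac{Lbh}{rh/2}=\frac{2bL}r.$$
Since $W$ is a seminorm,
$$m=W(B(z'-z))\le\frac{6bL}r\big(W(z)+W(z')\big).$$
Therefore $\sum_km_k\lesssim\sum_k\omega_k\lesssim\sqrt T\le N$.

Both sums in (11) are thus $\lesssim N$, which proves Theorem 5.3. ∎

### B.5 Proof of Proposition 5.5

In this proof, constants do not depend on $d$. Set $\varepsilon^2=d/\sqrt T$. If $\varepsilon>1/(2bL)$, then $T=O(d\sqrt T)$, and playing $0$ throughout suffices.

Otherwise run Stage 1 with this $\varepsilon$. Since $\beta^2=\widetilde O(d)$, this takes $\widetilde O(d\sqrt T)$ rounds. On $\mathcal E$ it yields an estimate with $\|\hat\theta-\theta\|\le\varepsilon$. If $\|\hat\theta\|\le1/(2bL)$, all of $\mathcal D$ is safe. We then continue with the optimistic algorithm OFUL, whose regret on $\mathcal E$ is $\widetilde O(d\sqrt T)$ [1].

In the remaining case, take $\hat x\in F(\hat\theta)$ and define
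$$h=\frac\varepsilon{\kappa\|\hat\theta\|}=O(\varepsilon),\qquad K=\{x\in\mathcal D:\ g_{\hat\theta}(x)\le\varepsilon h\},\qquad z\in\arg\min_{x\in K}\hat\theta^\top Bx.$$
By Assumption 3.3, every point of the convex set $K$ is within distance $h$ of $\hat x$. Moreover,
$$\kappa\|\hat\theta\|\,\|x^*-\hat x\|^2\le g_{\hat\theta}(x^*)\le(\hat\theta-\theta)^\top(\hat x-x^*)\le\varepsilon\|x^*-\hat x\|.$$
This gives $\|x^*-\hat x\|\le h$, and then $x^*\in K$. Hence $\|z-x^*\|\le2h$ and $\hat\theta^\top B(z-x^*)\le0$. It follows that
$$\theta^\top Bz\le1+2b\varepsilon h,\qquad g(z)\le3\varepsilon h.$$
Play $z/(1+2b\varepsilon h)$ in all remaining rounds. This action is safe, and by (8) its total regret is $O(T\varepsilon^2)=O(d\sqrt T)$. ∎
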